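\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Scatterplots of Endogenous Cointegrating Regressions Are Asymptotically I.I.D.:\\
A Threshold at $d=1/2$ under Semi-Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric cointegrating regression with serially dependent errors and an endogenous regressor whose shocks have short, long or semi-long memory with parameter $d$. We compare the scatterplot of the observations in a bounded window with an i.i.d.\ sample of the same size that has a uniform design and exogenous errors. Under semi-long memory with $d\ge 1/2$, the total variation distance between the two tends to zero, even when the window is fixed. For $d<1/2$ it tends to zero whenever the window shrinks, however slowly. For Gaussian shocks these are the only cases in which it does. In every case the scatterplot is contiguous to the i.i.d.\ sample. No condition is placed on the regression function. Hence every convergence rate known for i.i.d.\ regression holds for procedures based on the scatterplot, and in the first two cases so does every limit distribution and every exact test. For $d\ge1/2$ this gives specification tests that need no subsampling, no bandwidth condition and no estimate of the memory or tempering parameters.
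\end{abstract}

\section{Introduction}

A long-run relation between two trending time series is often described by the model
\begin{equation}\label{model}
y_k=f(x_k)+u_k,\qquad k=1,\ldots,N,
\end{equation}
in which $x_k$ is integrated and $f$ is unknown. The stationary error $u_k$ is usually serially dependent and correlated with the shocks that drive $x_k$.

Inference on $f$ has been developed one procedure at a time. \citet{KMT} and \citet{WP09a} obtained the limit law of the kernel estimator. \citet{WP09b} found that this law survives endogeneity, and \citet{WP16} extended it to long memory. \citet{Duffy} obtained uniform convergence rates. Specification tests were studied by \citet{WP12,WP16}, and general sample covariance functionals by \citet{WP24}. Each statistic has needed its own analysis, because the regressor is in general neither stationary, mixing nor Markov.

\citet{MK} tempered the long memory shocks in order to obtain limits that are free of the memory parameter $d$. They treated the kernel estimator and an $L^2$ test statistic. The normalization of that statistic still involves $d$ and the tempering parameter $\lambda$, and its critical values are found by subsampling \citep{MKN}. Tempering also makes every $d>0$ admissible, and the two empirical estimates in \citet{MK} are $1.079$ and $1.020$.

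Behind that work lies a more basic question: when do the data themselves, and not just selected statistics, lose all trace of memory and endogeneity? We answer it for the scatterplot, that is, the set of pairs $(x_k,y_k)$ without their time labels, over a bounded window. Kernel, local polynomial, series, quantile and shape-constrained estimators on the window are functions of this set. So are leave-one-out cross-validation and the usual lack-of-fit statistics.

\subsection{Our contributions}

First, we prove that for $d\ge1/2$, the range that tempering opens up, the scatterplot over any bounded interval is asymptotically indistinguishable from an i.i.d.\ regression sample of the same size with uniform design and exogenous errors. Second, we prove the same for every $d\ge0$ when the interval shrinks, at any speed. Third, we show that for Gaussian shocks the conclusion fails in all other cases, so the threshold $d=1/2$ is exact. Fourth, we prove that contiguity holds in all cases. Finally, we deduce a transfer principle for estimators and a direct calibration of specification tests.

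We know of no earlier result of this kind for cointegrating regression. For stationary, weakly dependent data, the idea that local smoothing removes dependence is called whitening by windowing \citep{Hart}, and \citet{Neumann} coupled kernel density estimators with their i.i.d.\ counterparts. In a stationary model windowing does not remove endogeneity. \citet{HNW} proved that a random permutation of independent, non-identically distributed variables can be contiguous to an i.i.d.\ sample. Our proof instead uses the conditional (Papangelou) intensity of a point process \citep{NZ}. \citet{SS} bound total variation by the $L^1$ distance between such intensities. We need a bound that is quadratic in their fluctuations, and we obtain it from the entropy inequality of \citet{Han}, in the spirit of the logarithmic Sobolev inequality of \citet{Wu}. The main new step is the construction of an intensity whose variance is controlled by two-point densities alone.

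\subsection{Organization of the paper}

Section \ref{sec:process} gives the assumptions and Section \ref{sec:initial} two initial results. Section \ref{sec:main} contains the main theorems and their consequences for estimation. Section \ref{sec:test} treats testing, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the fixed ingredients of the model and on the number $R$ below, but not on $N$, $\lambda$, $f$ or the window. Any further dependence is shown by subscripts. Bounds are asserted for all sufficiently large $N$. We write $a\asymp b$ when $c\le a/b\le C$, and $\partial_v$ for the derivative in direction $v$.

\section{The regressor and error processes}\label{sec:process}

Let $\eta_k=(\zeta_k,\epsilon_k)'$, $k\in\mathbb Z$, be i.i.d. The two coordinates may be dependent. As in \citet{MK}, put $\phi(l)=e^{-\lambda l}b(l)$ and
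\begin{equation*}
x_k=\sum_{s=1}^k X(s),\qquad X(s)=\sum_{l\ge0}\phi(l)\zeta_{s-l},\qquad
u_k=\sum_{l\ge0}(\psi_{l1}\zeta_{k-l}+\psi_{l2}\epsilon_{k-l}).
\end{equation*}
Only $\lambda=\lambda_N\ge0$ varies with $N$. Define
\[
a_t=(\lambda+1/t)^{-d},\qquad s_t=\sqrt t\,a_t,\qquad n=N/s_N=\sqrt N(\lambda+1/N)^d .
\]
The number $n$ is the effective sample size in a window of unit length.

\begin{assumption}\label{as:x}
(a) Either $d>0$ and $b(l)\sim c_d\,l^{d-1}$ with $c_d>0$, or $d=0$, $\sum|b(l)|<\infty$ and $\sum b(l)>0$.
(b) $b(0)\ne0$, and the reciprocal of the power series $b(z)=\sum b(l)z^l$ has absolutely summable coefficients.
(c) $\lambda\to0$ and $n\to\infty$. If $d=1/2$, also $\log N=O(n)$.
\end{assumption}

Parts (a) and (b) hold for $b(z)=(1-z)^{-d}$, the tempered fractional process of \citet{SabSur}. When $d<1/2$, every sequence $\lambda\to0$ is allowed, including the long memory case $\lambda=0$. When $d\ge1/2$, part (c) forces $N\lambda\to\infty$. This is semi-long memory, and then $n\sim\sqrt N\lambda^d$.

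\begin{assumption}\label{as:eta}
$\eta_0$ has mean zero, finite variance and a density $e^{-U}$, where $U\in C^2(\R^2)$ has bounded second derivatives.
\end{assumption}

\begin{assumption}\label{as:u}
(a) $|\psi_{l1}|+|\psi_{l2}|\le Ce^{-cl}$, and $\sum_l\psi_{l2}z^l\neq0$ for $|z|\le1$.
(b) For some $c_0>0$ and all $v\ge0$, the density $\gamma$ of $u_0$ satisfies
\[
P(u_0\ge v+1)\le Ce^{-c_0v}\gamma(v),\qquad P(u_0\le -v-1)\le Ce^{-c_0v}\gamma(-v).
\]
\end{assumption}

Part (b) follows if $\operatorname{sgn}(v)(\log\gamma)'(v)\le C-c|v|$. This is the case when $U$ is strongly convex. It is also the case when $\eta_0$ is a nonsingular Gaussian vector plus an independent bounded vector, and then Assumption \ref{as:eta} holds too. So Gaussian mixtures with finitely many components and a common covariance matrix are covered, as is the simulation design of \citet{MK}. These conditions are more restrictive than those used for the kernel estimator alone. Remark \ref{rem:tail} shows that (b) cannot be dropped.

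\section{Initial results}\label{sec:initial}

Fix $R\ge1$. Let $I=I_N\subset[-R,R]$ be a nonrandom interval of length $h=h_N$, and assume throughout that $nh\to\infty$. The length may be fixed or may tend to zero. Let $M=\#\{1\le k\le N:x_k\in I\}$. The first result says that $M$ has exact order $nh$.

\begin{proposition}\label{prop:count}
Under Assumptions \ref{as:x}--\ref{as:u}, $\E M^2\le C(nh)^2$, and for every $\delta>0$,
\[
P(M\le\delta nh)\le C\{\delta+n^{-1}+(\delta^2nh)^{-1}\}.
\]
\end{proposition}

The second result concerns an arbitrary point process $\Xi$ with a bounded number $M$ of points in a Borel set $W\subset\R^2$, and an arbitrary probability measure $\mu$ on $W$. Call a nonnegative random function $\rho$ on $W$ an \emph{insertion density} if
\begin{equation}\label{gnz}
\E\sum_{z\in\Xi}F(z,\Xi-\delta_z)=\E\int_W F(z,\Xi)\rho(z)\,\mu(dz)
\end{equation}
for all measurable $F\ge0$. This is the Georgii--Nguyen--Zessin identity, except that $\rho$ may depend on more than $\Xi$. With $\bar\rho=\int\rho\,d\mu$ and $\Var_\mu\rho=\int(\rho-\bar\rho)^2d\mu$, put
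\[
\mathsf V(\rho)=\E\Var_\mu\rho,\qquad \mathsf B(\rho)=\E(M+1-\bar\rho)^2 .
\]
Let $P_r$ be the law of the points, listed in uniformly random order, given $M=r$. Let $\mathcal K_r$ be the Kullback--Leibler divergence $\mathrm{KL}(P_r\|\mu^{\otimes r})$, with $\mathcal K_0=0$.

\begin{proposition}\label{prop:ent}
For any two insertion densities $\rho$ and $\rho'$ with $\mathsf V(\rho)$ and $\mathsf B(\rho')$ finite,
\[
\E(M\mathcal K_M)\le \mathsf V(\rho)+\{\mathsf V(\rho)\,\mathsf B(\rho')\}^{1/2}.
\]
\end{proposition}

\section{The scatterplot and regression function estimation}\label{sec:main}

The scatterplot over $I$ and its i.i.d.\ counterpart are
\[
\mathcal S_N=\sum_{k=1}^N\one\{x_k\in I\}\,\delta_{(x_k,y_k)},\qquad
\mathcal S_N^*=\sum_{i=1}^M\delta_{(x_i^*,\,f(x_i^*)+u_i^*)} .
\]
Here the $x_i^*$ are uniform on $I$, the $u_i^*$ have density $\gamma$, and all of them are independent of each other and of $M$. Given $M$, the law of $\mathcal S_N^*$ involves only $f$ and $\gamma$. It does not involve $d$, $\lambda$, the serial dependence or the endogeneity.

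Let $\Delta_N$ be the total variation distance between the laws of $\mathcal S_N$ and $\mathcal S_N^*$. Since $(x,u)\mapsto(x,f(x)+u)$ is a bijection, $\Delta_N$ is the same for every measurable $f$. In particular $f$ may depend on $N$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:x}--\ref{as:u} hold and let $nh\to\infty$.
\begin{itemize}
\item[(i)] If $d\ge1/2$, then $\Delta_N\to0$.
\item[(ii)] For every $d\ge0$, $\Delta_N\le C\{h^{1/6}+(nh)^{-1/3}\}$.
\item[(iii)] For every $d\ge0$ and all measurable sets $\mathcal E_N$, if $P(\mathcal S_N^*\in \mathcal E_N)\to0$ then $P(\mathcal S_N\in \mathcal E_N)\to0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:sharp}
If in addition $\zeta_0$ is Gaussian, then $\Delta_N\to0$ if and only if $d\ge1/2$ or $h\to0$.
\end{theorem}

\begin{remark}
The variance of $X(s)$ diverges exactly when $d\ge1/2$. The criterion therefore says that the window is small compared with one step of the regressor. It allows the number of visits at consecutive times, whose errors are strongly dependent, to diverge. For a random walk that number is of order $nh^2$, which is far larger than $\sqrt M$ when $h\to0$ slowly. The theorem says that these pairs cannot be detected once the time labels are removed.
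\end{remark}

\begin{remark}\label{rem:tail}
Let $x_k$ be a standard Gaussian random walk, and let $u_k=\epsilon_k+\epsilon_{k-1}/2$ with $t_3$ variables $\epsilon_k$ independent of it. All assumptions hold except \ref{as:u}(b). For $I=[0,1/\log N]$ we have $\Delta_N\to1$; see Section \ref{sec:A2}.
\end{remark}

\begin{remark}
Applying the same transition kernel independently to each point cannot increase total variation distance or destroy contiguity. Theorem \ref{th:main} therefore also holds for $y_k=F(x_k,u_k,e_k)$, where $F$ is measurable and the $e_k$ are i.i.d.\ and independent of $(\eta_k)$. This includes heteroskedastic and binary responses, and errors that are transforms of $u_k$ with a stable or any other marginal law.
\end{remark}

Let $Q_N$ be a real function of the scatterplot. It may depend on $N$, on $f$ and on independent randomization, as a bootstrap $p$-value does. Write $Q^*_{N,r}$ for its value on the first $r$ points $(x_i^*,f(x_i^*)+u_i^*)$.

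\begin{corollary}\label{cor:transfer}
Let the conditions of Theorem \ref{th:main} hold.
\begin{itemize}
\item[(a)] If $Q^*_{N,r_N}$ is $o_P(1)$, or $O_P(1)$, for every nonrandom sequence $r_N\asymp nh$, then so is $Q_N(\mathcal S_N)$.
\item[(b)] Let $d\ge1/2$ or $h\to0$. If $Q^*_{N,r_N}\to_D Q$ for every such sequence, then $Q_N(\mathcal S_N)\to_D Q$.
\end{itemize}
\end{corollary}

For example, let $I$ be fixed and let $f$ have H\"older smoothness $\beta$. By (a), the local polynomial estimator attains the uniform rate $(\log n/n)^{\beta/(2\beta+1)}$ of \citet{Stone} for every $d\ge0$, with a bandwidth that depends on the data only through $M$. Likewise, cross-validation within $I$ is asymptotically optimal in probability whenever the theorem of \citet{HM} applies to the i.i.d.\ model. By (b), pointwise limit laws of local procedures carry over for every $d\ge0$, with their bias terms and their bootstrap approximations. The self-normalized limit of \citet{WP16} and \citet{MK} is one instance, for a compactly supported kernel and under our assumptions. When $d\ge1/2$, the laws of maximal deviations, integrated squared errors and residual processes on $I$ carry over as well.

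\section{Specification test for the regression function}\label{sec:test}

Consider $H_0$: $f=g(\cdot,\theta_0)$ on $I$ for some $\theta_0\in\Theta$. Restricted to $I$, the statistic of \citet{WP16} and \citet{MK} is
\[
T_N(\theta)=\int\Big\{\sum_{k:\,x_k\in I}K\Big(\frac{x_k-x}{h_*}\Big)\big[y_k-g(x_k,\theta)\big]\Big\}^2\pi(x)\,dx,
\]
with a bounded kernel $K$, an integrable weight $\pi\ge0$ and a bandwidth $h_*$. We calibrate it in two classical ways.

\emph{Permutation test.} Reassign the $M$ residuals $y_k-g(x_k,\theta)$ to the $M$ regressor values in all $M!$ ways. Let $p(\theta)$ be the proportion of assignments that give a statistic at least $T_N(\theta)$. Reject if $p(\theta)\le\alpha$ for all $\theta$.

\emph{Monte Carlo test.} Let $g$ be linear in $\theta$, and fit it by least squares to the points in $I$. Divide $T_N(\hat\theta)$ by the residual sum of squares, with $0/0=0$. Repeat this $B$ times with independent standard normal responses, where $\alpha(B+1)$ is an integer. Reject if the observed ratio is among the $\alpha(B+1)$ largest of the $B+1$ values, breaking ties at random.

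The bandwidth may be any function of the regressor values and their residuals, normalized to unit length, that ignores time labels. It is recomputed in each replication.

\begin{corollary}\label{cor:test}
Under the conditions of Theorem \ref{th:main} and $H_0$, the permutation test rejects with probability at most $\alpha+\Delta_N$. If $u_0$ is Gaussian, the Monte Carlo test rejects with probability within $\Delta_N$ of $\alpha$. For every $f$, the power of either test is within $\Delta_N$ of its power on $\mathcal S_N^*$.
\end{corollary}

For $d\ge1/2$ both tests are therefore asymptotically valid on any fixed interval. By the same argument, with Gaussian errors the textbook $F$ test of a straight line against a quadratic on $I$ has asymptotically exact size, in spite of endogeneity and serial correlation.

\section{Discussion and future work}\label{sec:disc}

When the window is small compared with one step of the regressor, the scatterplot experiment is asymptotically equivalent to i.i.d.\ regression, uniformly over all regression functions. Memory and tempering then affect only the number of points, which is observed.

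The results have limits. They concern bounded windows, and they do not cover procedures that use the time order, such as prewhitening. The exponent $1/6$ is not claimed to be optimal, and Theorem \ref{th:main}(i) comes without a rate, so we make no claim about accuracy in short series. Necessity is proved only for Gaussian shocks. It would be useful to know how fast the window may grow when $d>1/2$.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Details and Proofs}

\subsection{Preliminaries and Lemmas}

\noindent$\bullet$ \emph{Notation.} Put $Z_k=(x_k,u_k)$, $Z=(Z_1,\ldots,Z_N)$ and $W=I\times\R$. For $z=(x,u)\in W$ let $\mu(z)=\gamma(u)/h$; we also write $\mu$ for the measure with this density. Let $\Xi$ and $\Xi^*$ be $\mathcal S_N$ and $\mathcal S_N^*$ for $f=0$. It suffices to prove the theorems for these. The densities of $Z_j$, $(Z_j,Z_k)$ and $(u_0,u_t)$ are $p_j$, $p_{jk}$ and $\gamma_t$. For $1\le j<k\le N$ we write
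\[
t=k-j,\qquad m=\min(j,t),\qquad \omega_{jk}=\frac{m^{-3/4}}{s_js_t},
\]
\[
P_{jk}=P(x_j\in I,\ x_k\in I),\qquad H_{jk}=\int_W\frac{p_{jk}(z,z)}{\mu(z)}\,dz .
\]

\noindent$\bullet$ \emph{Coefficients.} Let $A_t=\sum_{l<t}\phi(l)$. For $1\le i\le k$, the coefficient of $\zeta_i$ in $x_k$ is $A_{k-i+1}$. There is a constant $t_0$ such that
\begin{equation}\label{coef}
\sum_{l<t}|\phi(l)|\le Ca_t,\qquad c\le a_t\le a_{2t}\le Ca_t,\qquad A_t\ge ca_t\ \text{ for }t\ge t_0 .
\end{equation}
For $d>0$ this follows from $\sum_{l=1}^te^{-\lambda l}l^{d-1}\asymp a_t$ and $\lambda\to0$. For $d=0$ it follows by dominated convergence. Since $1/s_j\le C(\lambda^dj^{-1/2}+j^{-1/2-d})$, Assumption \ref{as:x}(c) gives, for $T\ge0$,
\begin{equation}\label{sums}
\sum_{j\le N}\frac1{s_j}\le Cn,\qquad \sum_{j<k:\ m>T}\omega_{jk}\le Cn\sum_{t>T}t^{-5/4}\le Cn(T+1)^{-1/4}.
\end{equation}

\noindent$\bullet$ \emph{The joint density.} Let $\mathcal F_0=\sigma(\eta_i:i\le0)$. Given $\mathcal F_0$, $Z$ is an invertible affine function of $(\eta_1,\ldots,\eta_N)$. In terms of generating functions, the inverse $\Pi$ of its linear part is the lower triangular block Toeplitz matrix with symbol
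\[
\begin{pmatrix}(1-z)/\phi(z)&0\\ -(1-z)\psi_1(z)/\{\psi_2(z)\phi(z)\}&1/\psi_2(z)\end{pmatrix}.
\]
The coefficients of $1/\phi(z)=1/b(e^{-\lambda}z)$ are dominated by those of $1/b(z)$. So the blocks of $\Pi$ are dominated by a fixed summable sequence. Moreover, a perturbation $v=(v^x,v^u)$ of $Z$ satisfies
\begin{equation}\label{cost}
\|\Pi v\|^2\le C\sum_{i=1}^N\{(v^x_i-v^x_{i-1})^2+(v_i^u)^2\},\qquad v_0^x=0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $\pp$ be the density of $Z$ given $\mathcal F_0$. By Assumption \ref{as:eta}, there is a fixed summable sequence $(q_t)$ such that, everywhere,
\begin{equation}\label{hess}
|\partial_v^2\log\pp|\le C\|\Pi v\|^2,\qquad \|\nabla_{Z_j}\nabla_{Z_k}\log\pp\|\le q_{|k-j|}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\eta$ be a finite collection of the $\eta_i$. Let $Y=\mathsf L\eta+Y_0\in\R^r$, where $r\le4$, $\mathsf L$ is linear and onto, and $Y_0$ is measurable with respect to a $\sigma$-field $\mathcal H$ independent of $\eta$.
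\begin{itemize}
\item[(a)] $Y$ has a positive $C^2$ density $p_Y$. If $y=\mathsf Lv$ with $\|v\|\le C_0$, then
\[
|\partial_y^ip_Y(\cdot)|\le C\{p_Y(\cdot+y)+p_Y(\cdot-y)\},\qquad i=0,1,2.
\]
\item[(b)] If $v_1,\ldots,v_r$ have norm at most $C_0$, then $p_Y\le C/|\det(\mathsf Lv_1,\ldots,\mathsf Lv_r)|$. The same bound holds conditionally on $\mathcal H$ and on any linear functions of $\eta$ that vanish on $v_1,\ldots,v_r$.
\end{itemize}
Here $C$ depends only on $C_0$ and $U$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $\eta$ and $\sigma=\partial_v\log p$. Since $|\partial_v^2\log p|\le C$, we have $p(\cdot+v)+p(\cdot-v)\ge c\,p\cosh\sigma$ and $|\partial^i_vp|\le C(1+\sigma^2)p$. So the inequality in (a) holds for $p$.

Average the case $i=0$ over $v=\sum\theta_lv_l$, $\theta\in[-1,1]^r$. On each affine plane with directions $v_1,\ldots,v_r$, the conditional density of the coordinates $\theta$ is then at most $C$. This proves (b).

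The same averaging bounds $p$ and its first two derivatives along the plane, locally uniformly, by $C$ times the integral of $p$ over a bounded part of the plane. We may therefore differentiate under the integral over the fibres of $\mathsf L$ and over $Y_0$. This proves (a).
\end{proof}

We always use these continuous versions of densities. The same proof shows that the density of $\epsilon_0$ given $\zeta_0$ is bounded and Lipschitz, uniformly in $\zeta_0$. Define
\[
\Phi(\kappa)=\int_\R\min\{e^{-c_0|u|},\ \kappa/\gamma(u)\}\,du\le 2/c_0 .
\]
Part (a) of the next lemma is a form of local nondeterminism \citep{Berman}.

\begin{lemma}\label{lem:dens}
(a) Let $0=k_0<\cdots<k_r\le N$, $r\le4$ and $t_i=k_i-k_{i-1}$. Given $u_1,\ldots,u_N$, the density of $(x_{k_1},\ldots,x_{k_r})$ is at most $C/(s_{t_1}\cdots s_{t_r})$. Thus
\[
p_j(z)\le C\gamma(u)/s_j,\qquad p_{jk}(z,z')\le C\gamma_t(u,u')/(s_js_t).
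\]
(b) $ce^{-Cu^2}\le\gamma(u)\le Ce^{-c_0|u|}$, $\gamma_t\le C$, and $\gamma_t(u,u)\le Ce^{-c_0|u|}\gamma(u)$.

\noindent(c) $H_{jk}+P_{jk}\le Ch^2/(s_js_t)$, and $\Phi(e^{-y})\le Ce^{-c\sqrt y}$ for $y\ge0$.

\noindent(d) $\E\max_{k\le j}x_k^2\le Cs_j^2$ if $d<1/2$ or $\lambda\ge1/j$.
\end{lemma}

\begin{proof}
(a) Let $v_i$ change $(\zeta_l)_{k_{i-1}<l\le k_i}$ by the unit vector proportional to $(A_{k_i-l+1})$, and change the $\epsilon$'s so that $u_1,\ldots,u_N$ stay fixed. Then $\|v_i\|\le C$ by Assumption \ref{as:u}(a). The matrix in Lemma \ref{lem:smooth}(b) is triangular. Its diagonal entries are $(\sum_{l\le t_i}A_l^2)^{1/2}\ge cs_{t_i}$, by \eqref{coef} and $A_1=b(0)\ne0$.

(b) By \eqref{cost}, one $u_j$ alone can be moved by a unit through a perturbation of the innovations of bounded norm. Lemma \ref{lem:smooth} then gives $\gamma_t\le C$ and $\gamma(u)\le CP(|u_0-u|\le1)$. With Assumption \ref{as:u}(b) this gives the upper bound on $\gamma$. For large $C$, the function $e^{Cu_1^2}\pp$ is log-convex in $u_1$, and mixtures of log-convex functions are log-convex. So $\log\gamma(u)+Cu^2$ is convex, which gives the lower bound. For $u\ge0$, integrate
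\[
\gamma_t(u,u)\le C\{\gamma_t(u+\tau,u-\tau')+\gamma_t(u-\tau,u+\tau')\}
\]
over $\tau,\tau'\in[1,2]$. This gives $\gamma_t(u,u)\le CP(u_0\ge u+1)$, and Assumption \ref{as:u}(b) applies. The case $u<0$ is symmetric.

(c) The first bound follows from (a) and (b). For the second, split the integral at $|u|=c'\sqrt y$ with $c'$ small.

(d) Write $x_k=\sum_l\phi(l)\sum_{s=1}^k\zeta_{s-l}$. By Doob's inequality, any set of lags $l$ contributes at most $C\sqrt j\sum|\phi(l)|$ to the $L^2$ norm of the maximum. This is at most $Cs_j$ for the lags $l\le j$, and for all lags if $d=0$ or $\lambda\ge1/j$. Otherwise $0<d<1/2$ and $\lambda<1/j$. The lags $l>j$ then contribute at most $Cj(\sum_{l>j}b(l)^2)^{1/2}\le Cs_j$.
\end{proof}

\begin{lemma}\label{lem:two}
(a) If $G$ is bounded, supported in $[-R,R]$ and $\int G=0$, then
\[
|\E G(x_j)G(x_k)|\le C\Big(\int|G|\Big)^2\omega_{jk}.
\]
(b) $|H_{jk}-P_{jk}|\le Ch^2\omega_{jk}$.
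\end{lemma}

\begin{proof}
For bounded $m$ both parts follow from Lemma \ref{lem:dens}. So let $m$ be large and put $L=\lceil\log^4m\rceil\le m/4$.

\emph{Step 1: decoupling.} Define $\tilde u_j$ by replacing the $\eta_i$, $i\le j-L$, in $u_j$ with independent copies. Define $\tilde u_k$ in the same way from $u_k$, using fresh copies for $i\le k-L$. Write
\[
(x_j,x_k)=Y+(\xi_1,\ \xi_2+\xi_3).
\]
Here $\xi_1$ and $\xi_2$ collect the terms in $\zeta_i$ with $j-L<i\le j$, and $\xi_3$ those with $k-L<i\le k$. Then $Y$, $(\xi_1,\xi_2,\tilde u_j)$ and $(\xi_3,\tilde u_k)$ are independent. By \eqref{coef},
\begin{equation}\label{xi}
\E\xi_1^2+\E\xi_3^2\le CL^{1+2d},\qquad \E\xi_2^2\le CLa_t^2=CLs_t^2/t .
\end{equation}
Let $D_j(u)$ be the density of $\tilde u_j$ given all innovations and copies except $\epsilon_j$, and define $D_k$ likewise. These functions are bounded and Lipschitz, and their expectations equal $\gamma$. The density of $(x_j,\tilde u_j,x_k,\tilde u_k)$ is
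\begin{equation}\label{ptilde}
\tilde p(z,z')=\E\{p_Y(x-\xi_1,\ x'-\xi_2-\xi_3)\,D_j(u)D_k(u')\}.
\end{equation}

\emph{Step 2: $p_Y$ is nearly affine.} Let $v_1$ add $j^{-1/2}$ to each $\zeta_i$ with $1\le i\le j/2$. Let $v_2$ add $t^{-1/2}$ to each $\zeta_i$ with $j<i\le j+t/2$. They move $Y$ by $(\sigma_1,\sigma')$ and $(0,\sigma_2)$, where
\[
\sigma_1\ge cs_j,\qquad \sigma_2\ge cs_t,\qquad |\sigma'|\le C\sqrt j\,a_k\le C\sqrt j\,a_ja_t .
\]
The displacement $(0,1)$ is produced by $v_2/\sigma_2$, of norm at most $C/s_t$. The displacement $(1,0)$ is produced by $v_1/\sigma_1-\sigma'v_2/(\sigma_1\sigma_2)$, of norm at most $Cm^{-1/2}$. By Lemma \ref{lem:smooth} and homogeneity, for every $y\in\R^2$,
\[
p_Y\le\frac C{s_js_t},\qquad |\partial_y^2p_Y|\le\frac C{s_js_t}\Big(\frac{y_1^2}m+\frac{y_2^2}{s_t^2}\Big).
\]
Expand $p_Y$ in \eqref{ptilde} to first order about the origin. The affine part is a function of $(x,\xi_1,\xi_2)$ plus a function of $(x',\xi_3)$. For $|x|,|x'|\le R$, the remainder is at most $C(\Theta_1+\Theta_2)/(s_js_t)$, where $\Theta_1=(1+\xi_1^2)/m+\xi_2^2/s_t^2$ and $\Theta_2=\xi_3^2/m$. By \eqref{xi}, $\E\Theta_i\le Cm^{-3/4}$. Independence now gives
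\begin{align*}
\tilde p(z,z')&=F_1(z)\gamma(u')+\gamma(u)F_2(z')+\mathcal R(z,z'),\\
|\mathcal R(z,z')|&\le C\omega_{jk}\{w_1(u)\gamma(u')+\gamma(u)w_2(u')\}.
\end{align*}
Here $F_1,F_2$ are integrable on $[-R,R]\times\R$, and $w_1,w_2\ge0$ have integral at most one.

The terms in $F_1$ and $F_2$ integrate to zero against $G(x)G(x')$. This proves (a). The term in $F_i$ contributes $h\int_WF_i$ both to $\tilde H:=\int_W\tilde p(z,z)/\mu(z)\,dz$ and to $P_{jk}=\int_{W^2}\tilde p$. Hence $|\tilde H-P_{jk}|\le Ch^2\omega_{jk}$.

\emph{Step 3: undoing the decoupling.} The variable $\Gamma=|u_j-\tilde u_j|+|u_k-\tilde u_k|$ is bounded by a weighted sum of norms of single innovations and copies, with total weight at most $Ce^{-cL}$. Given any one of these, the density of $(x_j,x_k)$ is still at most $C/(s_js_t)$: delete the corresponding coordinate from $v_1$ and $v_2$. So the measure $\E[\Gamma;(x_j,x_k)\in\cdot\,]$ has density at most $Ce^{-cL}/(s_js_t)$.

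Both $p_{jk}$ and $\tilde p$ are continuous, and are Lipschitz in $(u,u')$ with constant $C/(s_js_t)$. For $p_{jk}$ this follows from Lemmas \ref{lem:smooth}(a) and \ref{lem:dens}, and for $\tilde p$ from \eqref{ptilde}. Convolve both in $(u,u')$ with a probability density of radius $\delta$ and Lipschitz constant $C\delta^{-3}$. We obtain
\[
\sup|p_{jk}-\tilde p|\le C(\delta+\delta^{-3}e^{-cL})/(s_js_t).
\]
Optimizing in $\delta$ gives the bound $Ce^{-cL}/(s_js_t)$ with a smaller $c$. Also, $p_{jk}(z,z)$ and $\tilde p(z,z)$ are both at most $Ce^{-c_0|u|}\gamma(u)/(s_js_t)$, by Lemma \ref{lem:dens} and \eqref{ptilde}. Therefore
\[
|H_{jk}-\tilde H|\le Ch^2\Phi(e^{-cL})/(s_js_t)\le Ch^2\omega_{jk}. \qedhere
\]
\end{proof}

The next lemma is where $d\ge1/2$ is used.

\begin{lemma}\label{lem:iso}
Let $d\ge1/2$, and fix $t\ge1$, $R'>0$ and $\varepsilon>0$. There is $j_0$ such that, for all large $N$ and all $j\ge j_0$,
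\[
P(|x_j|\le R',\ |x_{j+t}|\le R')\le\varepsilon/s_j .
\]
\end{lemma}

\begin{proof}
For $l\ge0$, the coefficient of $\zeta_{j-l}$ in $D=x_{j+t}-x_j$ is $\beta_l=\phi(l+1)+\cdots+\phi(l+t)$. As $\lambda\to0$ it tends to $b(l+1)+\cdots+b(l+t)$, which is asymptotic to $c_dtl^{d-1}$ and so is not square summable. Given $B$, choose $J$ with $\sum_{l<J}\beta_l^2\ge B^2$ for all large $N$.

Let $j>J$. The unit perturbation of $(\zeta_{j-l})_{l<J}$ proportional to $(\beta_l)$ moves $D$ by at least $B$, and $x_j$ by at most $C_J$ in absolute value. The perturbation $v_1$ of the preceding proof moves $x_j$ by at least $cs_j$. It moves $D$ by at most $j^{-1/2}\sum_{l<j}|\beta_l|\le C_ts_j/j$. For large $j$ the determinant is thus at least $cBs_j/2$. By Lemma \ref{lem:smooth}(b), $(x_j,D)$ has density at most $C/(Bs_j)$. Take $B$ large.
\end{proof}

\subsection{Proofs of Theorems}\label{sec:A2}

\textbf{Proof of Theorem \ref{th:main}.}
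Let $\varepsilon_N=\inf_\rho\mathsf V(\rho)/(nh^2)$, where the infimum is over insertion densities of $\Xi$. By Proposition \ref{prop:ins} below, $\varepsilon_N\le C$, and $\varepsilon_N\to0$ if $d\ge1/2$. The same proposition, with one fixed $S$, gives $\rho'$ with $\mathsf B(\rho')\le Cnh$. As $h\le2R$, Proposition \ref{prop:ent} yields
\begin{equation}\label{kl}
\E(M\mathcal K_M)\le Cnh\,(h\varepsilon_N)^{1/2}.
\end{equation}
The count $M$ has the same law under $\Xi$ and $\Xi^*$. By Pinsker's inequality, Jensen's inequality and Proposition \ref{prop:count},
\[
\Delta_N\le P(M\le\delta nh)+\Big\{\frac{\E(M\mathcal K_M)}{2\delta nh}\Big\}^{1/2}
\le C\Big\{\delta+\frac1n+\frac1{\delta^2nh}+\frac{(h\varepsilon_N)^{1/4}}{\delta^{1/2}}\Big\}.
\]
Take $\delta=\max\{(h\varepsilon_N)^{1/6},(nh)^{-1/3}\}$. Then $\Delta_N\le C\delta$, which proves (i) and (ii).

For (iii), fix a small $\delta$. Let $P'$ and $Q'$ be the laws of $\Xi$ and $\Xi^*$ given $M>\delta nh$, an event of probability at least $1/2$. By \eqref{kl}, $\mathrm{KL}(P'\|Q')\le C/\delta$. Since $Q'(\mathcal E_N)\to0$,
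\[
P'(\mathcal E_N)\le\frac{\mathrm{KL}(P'\|Q')+\log2}{\log\{1/Q'(\mathcal E_N)\}}\to0 .
\]
Hence $\limsup P(\Xi\in \mathcal E_N)\le C\delta$. Let $\delta\to0$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:sharp}.}
Sufficiency is Theorem \ref{th:main}. Suppose that $d<1/2$ and $h\not\to0$. Along a subsequence, $I$ contains a fixed open interval. Let $G_0\neq0$ be smooth with compact support in that interval, and put
\[
G=G_0'',\qquad Q=n^{-1}\sum_{j\ne k}G(x_j)G(x_k).
\]
This is a function of $\Xi$. Its counterpart $Q^*$ has mean zero, and $\E Q^{*2}\le Cn^{-2}\E M^2\le C$. We show that $\E Q^2\le C$ and $\liminf\E Q>0$. A maximal coupling and the Cauchy--Schwarz inequality then give $\E Q\le C\Delta_N^{1/2}$, so $\Delta_N\not\to0$.

\emph{Second moment.} Estimates of this kind appear in \citet{HNX}. Each term of $n^2\E Q^2$ involves $r\in\{2,3,4\}$ distinct times $k_1<\cdots<k_r$, with gaps $t_i$ as in Lemma \ref{lem:dens}. Put $t_{r+1}=\infty$. The vector $(x_{k_1},\ldots,x_{k_r})$ is Gaussian, with covariance $\Sigma$ say, and its density is at most $C/\prod s_{t_i}$.

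Apply \eqref{cost} to the piecewise linear perturbation of the regressor path that equals one at $k_i$ and zero at the other $k_l$, $0\le l\le r$, and is constant after $k_r$. It shows that $(\Sigma^{-1})_{ii}\le C(1/t_i+1/t_{i+1})$. Two derivatives of the Gaussian density in coordinate $i$ therefore multiply its bound by $C(1/t_i+1/t_{i+1})$.

If $r=3$, integrate by parts twice at a time that occurs only once. If $r=4$, do so at both $k_2$ and $k_4$, gaining the factor $C(1/t_2+1/t_3)/t_4$. Since $\sum_t1/(ts_t)\le C$, each of the three cases sums to $O(n^2)$ by \eqref{sums}.

\emph{First moment.} Let $\nu_j=\Var x_j$. By Lemma \ref{lem:dens}, $\nu_j\asymp s_j^2$. Fix $t$. Splitting the lags in $X(j+1),\ldots,X(j+t)$ at a fixed $J<j$ gives
\[
|\Cov(x_j,x_{j+t}-x_j)|\le C_{t,J}\,a_j+Ct\,\nu_j^{1/2}\Big(\sum_{l>J}b(l)^2\Big)^{1/2}.
\]
So the correlation of $x_j$ and $x_{j+t}-x_j$ tends to zero as $j\to\infty$, uniformly in $N$. From their bivariate normal density, with $\hat G$ the Fourier transform of $G$,
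\[
(2\pi\nu_j)^{1/2}\,\E G(x_j)G(x_{j+t})=\frac1{2\pi}\int|\hat G(\theta)|^2e^{-\nu_t\theta^2/2}d\theta+o(1),\qquad j\to\infty .
\]
The integral is nonnegative, and it is bounded away from zero for $t=1$.

Fix $T$. The pairs with $j>T$ and $t\le T$ thus contribute at least $c-o(1)$ to $\E Q$, with $c$ free of $T$. Those with $m>T$ contribute $O(T^{-1/4})$, by Lemma \ref{lem:two}(a) and \eqref{sums}. The same two results and Lemma \ref{lem:dens}(a) give $\E\{\sum_kG(x_k)\}^2\le Cn$, so the pairs with $j\le T$ contribute at most $C_Tn^{-1/2}$ in absolute value. Take $T$ large. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollaries \ref{cor:transfer} and \ref{cor:test}.}
A limit that holds along every sequence $r_N\asymp nh$ holds uniformly over $\delta nh\le r\le nh/\delta$. By Proposition \ref{prop:count}, it then holds for $\mathcal S_N^*$. Theorem \ref{th:main} transfers it to $\mathcal S_N$. For the $O_P(1)$ statement, apply this to the events $\{|Q_N|>L_N\}$ for arbitrary $L_N\to\infty$.

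Now consider $\mathcal S_N^*$ under $H_0$. Given $M$ and the design, the residuals at $\theta_0$ are i.i.d., so $P\{p(\theta_0)\le\alpha\}\le\alpha$. With Gaussian errors, the observed ratio and its $B$ replicates are conditionally i.i.d., so the Monte Carlo test has size exactly $\alpha$. Passing to $\mathcal S_N$ changes any rejection probability by at most $\Delta_N$. \hfill$\square$

\medskip\noindent\textbf{Proof of Remark \ref{rem:tail}.}
Here $n=\sqrt N$ and $h=1/\log N$. Put $v=(nh^4)^{1/3}$. Let $\mathcal E$ be the event that two distinct points have errors with $u\ge v$ and $|u'-u/2|\le2$. Proposition \ref{prop:count} concerns only the regressor, so it applies. As $\gamma(u)\le Cu^{-4}$,
\[
P(\Xi^*\in\mathcal E)\le C(nh)^2v^{-7}=Ch^{-6}/v\to0 .
\]
Each visit of the walk to $I$ is followed immediately by another with conditional probability at least $ch$. So, with probability tending to one, there are at least $nh^3$ times $k$, three or more apart, with $x_k,x_{k+1}\in I$. Given the walk, the events $\{\epsilon_k\ge2v,\ |\epsilon_{k\pm1}|\le1\}$ at these times are independent. Each has probability at least $cv^{-3}$ and implies $\mathcal E$. Since $nh^3v^{-3}=1/h\to\infty$, we get $P(\Xi\in\mathcal E)\to1$. \hfill$\square$

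\subsection{Propositions and Their Proofs}

\textbf{Proof of Proposition \ref{prop:count}.}
The moment bound follows from Lemma \ref{lem:dens}(a) and \eqref{sums}. For the lower tail we count last visits, a device that goes back to \citet{DE}; see \citet{Monch} for a related result on local times. Let
\[
M_i=\#\{1\le k\le N:|x_{i+k}-x_i|\le1\},\qquad x_0=0 .
\]
These variables have the same law. Among the times $1\le i\le N$ at which $x_i$ lies in a given unit interval, only the last $\lfloor y\rfloor+1$ can have $M_i\le y$. By Lemma \ref{lem:dens}(d),
\[
N\,P(M_0\le y)\le(y+1)\,\E\big(2\max_{k\le N}|x_k|+2\big)\le C(y+1)s_N .
\]
Thus $P(M_0\le4\delta n)\le C(\delta+1/n)$.

Next, $M-hM_0/2=\sum_kG(x_k)$ with $G=\one_I-(h/2)\one_{[-1,1]}$. Lemmas \ref{lem:dens}(a) and \ref{lem:two}(a) and \eqref{sums} give $\E(M-hM_0/2)^2\le Cnh$. If $M\le\delta nh$ and $M_0>4\delta n$, this difference exceeds $\delta nh$ in absolute value. Chebyshev's inequality finishes the proof. \hfill$\square$

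\medskip\noindent\textbf{Proof of Proposition \ref{prop:ent}.}
By \eqref{gnz}, $\E\{\rho(z)\mid\Xi\}$ is an insertion density, and it is almost everywhere the same for $\rho$ and $\rho'$. Conditioning on $\Xi$ does not increase $\mathsf V$ or $\mathsf B$. So we may assume that $\rho=\rho'$ is a function of $z$ and $\Xi$. With $\pi_r=P(M=r)$, identity \eqref{gnz} then reads
\[
r\pi_r\,P_r(dz_1\cdots dz_r)=\pi_{r-1}\,\rho(z_r;z_1,\ldots,z_{r-1})\,\mu(dz_r)\,P_{r-1}(dz_1\cdots dz_{r-1}).
\]
Suppose $\pi_r>0$. Under $P_r$, the first $r-1$ points have law $\pi_{r-1}\bar\rho\,P_{r-1}/(r\pi_r)$. Given them, the last point has $\mu$-density $\rho/\bar\rho$.

By the chain rule, $\mathcal K_r$ is the sum over $i$ of the expected divergence from $\mu$ of the law of $z_i$ given $z_1,\ldots,z_{i-1}$. By convexity, conditioning on all the other points can only increase each term. By exchangeability the resulting $r$ terms are equal. With $\Ent\rho=\int\rho\log(\rho/\bar\rho)\,d\mu$, this gives
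\[
\pi_r\mathcal K_r\le\E[\Ent\rho;\,M=r-1],\qquad\text{so}\qquad \E(M\mathcal K_M)\le\E\{(M+1)\Ent\rho\}.
\]
Jensen's inequality gives $\Ent\rho\le\bar\rho\log(1+\Var_\mu\rho/\bar\rho^2)$, and $\log(1+x^2)\le\min(x^2,x)$ for $x\ge0$. Therefore
\[
(M+1)\Ent\rho\le\Var_\mu\rho+|M+1-\bar\rho|\,(\Var_\mu\rho)^{1/2}.
\]
Take expectations and use the Cauchy--Schwarz inequality. \hfill$\square$

\begin{proposition}\label{prop:ins}
Under the conditions of Theorem \ref{th:main}, for every integer $S>2R$ the process $\Xi$ has an insertion density $\rho$ with
\[
\mathsf V(\rho)\le C_Snh^2,\qquad \mathsf B(\rho)\le C_Snh .
\]
If $d\ge1/2$, then $\limsup_N\mathsf V(\rho)/(nh^2)\le C/S$, where $C$ does not depend on $S$.
\end{proposition}

\begin{proof}
We delete a point from $\Xi$ by pushing it out of the window through a random distance of order $S$. When its neighbours in time are far from the window, we move them along with it. This keeps the likelihood ratio of the move under control as $S$ grows.

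\emph{Step 1: construction.} Put $\ell=S^2$, and call $i\in\{1,\ldots,N\}$ a neighbour of $j$ if $0<|i-j|<\ell$. For $\tau=(\tau_1,\tau_2)$ define two perturbations of $Z$:
\begin{itemize}
\item $v_j^0(\tau)$ adds $\tau$ to $Z_j$;
\item $v_j^1(\tau)$ adds $\tau$ to $Z_j$, and adds $\tau_1(1-|i-j|/\ell)$ to $x_i$ for each neighbour $i$.
\end{itemize}
Let $\mathcal G_j^1$ be the set of paths with $|x_i|>3S$ for all neighbours $i$, and let $\mathcal G^0_j$ be its complement. For $z=(x,u)\in W$ let
\[
\mathcal T_z=[S,2S]\times[-2,-1]\ \text{ if }u\ge0,\qquad \mathcal T_z=[S,2S]\times[1,2]\ \text{ if }u<0 .
\]
This rectangle has area $S$. Let $\iota\in\{0,1\}$. If $Z'\in\mathcal G_j^\iota$, $Z_j'=z$ and $\tau\in\mathcal T_z$, then, since $S>2R$,
\begin{equation}\label{delete}
\Xi\big(Z'+v_j^\iota(\tau)\big)=\Xi(Z')-\delta_z .
\end{equation}
Define
\[
\Lambda_j^\iota(z)=\frac{\one\{Z_j-z\in\mathcal T_z\}}S\cdot\frac{(\one_{\mathcal G_j^\iota}\,\pp)\big(Z-v_j^\iota(Z_j-z)\big)}{\pp(Z)} .
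\]
Put $\Lambda_j=\Lambda_j^0+\Lambda_j^1$, $\rho_j^\iota=\Lambda_j^\iota/\mu$, $\rho_j=\Lambda_j/\mu$ and $\rho=\sum_j\rho_j$.

Condition on $\mathcal F_0$ and fix $z$. Substitute $Z=Z'+v_j^\iota(\tau)$ with $Z_j'=z$. The new variables are $\tau$ and $(Z'_i)_{i\ne j}$, and the Jacobian is one. Use \eqref{delete}, integrate out $\tau$ and sum over $\iota$. This gives
\[
\E\int_WF(z,\Xi)\Lambda_j(z)\,dz=\E\big[\one\{x_j\in I\}F(Z_j,\Xi-\delta_{Z_j})\big].
\]
Summing over $j$ proves \eqref{gnz}.

\emph{Step 2: single times and close pairs.} By \eqref{hess},
\[
\pp(Z')^2/\pp(Z'+v)\le e^{C\|\Pi v\|^2}\pp(Z'-v).
\]
Make the same substitution, apply this bound, and take $Z'-v$ as the new variable. For any measurable set $\mathcal D$ of paths we obtain
\begin{equation}\label{square}
\E[\Lambda_j^\iota(z)^2;\,Z\in\mathcal D]\le\frac{C_*}{S^2}\,P\big(z-Z_j\in\mathcal T_z,\ Z+v\in\mathcal G_j^\iota,\ Z+2v\in\mathcal D\big),
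\end{equation}
where $v=v_j^\iota(z-Z_j)$. By \eqref{cost}, $C_*\le C_S$ always. If $\iota=1$ and $j\ge\ell$, then $\|\Pi v\|^2\le C(S^2/\ell+1)$, so $C_*$ can be taken free of $S$.

By Lemma \ref{lem:dens}(a) and Assumption \ref{as:u}(b),
\begin{equation}\label{rect}
P(z-Z_j\in\mathcal T_z)\le CS\,e^{-c_0|u|}\gamma(u)/s_j .
\end{equation}
Divide \eqref{square} by $\mu(z)$ and integrate over $W$. With $\|\cdot\|_\mu$ the norm of $L^2(\mu)$,
\begin{equation}\label{diag}
\E\|\rho_j\|_\mu^2\le\frac{C_Sh^2}{s_j},\qquad \E\|\rho_j^1\|_\mu^2\le\frac{Ch^2}{Ss_j}\quad\text{for }j\ge\ell .
\end{equation}
Fix $T\ge2\ell$ and let
\[
\kappa_j=s_j\,P\big(|x_j|\le7S,\text{ and }|x_i|\le7S\text{ for some }1\le i\le N\text{ with }0<|i-j|\le T\big).
\]
The probability in \eqref{square} is at most $\kappa_j/s_j$ if $\iota=0$. The same is true if $\mathcal D=\{|x_k|\le3S\}$ with $0<|k-j|\le T$. Combining this with \eqref{rect}, for such $k$,
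\begin{equation}\label{bad}
\E\|\rho_j^0\|_\mu^2+\E\big[\|\rho_j\|_\mu^2;\,|x_k|\le3S\big]\le C_Sh^2\Phi(\kappa_j)/s_j .
\end{equation}
Each $\rho_k$ is nonnegative and vanishes unless $|x_k|\le3S$. Hence, for $0<|k-j|\le T$,
\begin{equation}\label{near}
\E\Cov_\mu(\rho_j,\rho_k)\le\E\int\rho_j\rho_k\,d\mu\le C_Sh^2\Big\{\frac{\Phi(\kappa_j)}{s_j}+\frac{\Phi(\kappa_k)}{s_k}\Big\}.
\end{equation}

\emph{Step 3: distant pairs.} Let $t=k-j\ge2\ell$. In $\E\Lambda_j^\iota(z)\Lambda_k^{\iota'}(z')$, substitute $Z=Z'+v+w$, where $v=v_j^\iota(\tau)$, $w=v_k^{\iota'}(\tau')$, $Z_j'=z$ and $Z_k'=z'$. The two moves act on disjoint blocks of times, so neither affects the indicator that belongs to the other. The integrand becomes
\[
\frac{\one\{\tau\in\mathcal T_z,\ \tau'\in\mathcal T_{z'}\}}{S^2}\ \one\{Z'\in\mathcal G_j^\iota\cap\mathcal G_k^{\iota'}\}\ \pp(Z')\cdot
\frac{\pp(Z'+v)\,\pp(Z'+w)}{\pp(Z')\,\pp(Z'+v+w)} .
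\]
The logarithm of the last ratio is an average of $-\partial_v\partial_w\log\pp$. By \eqref{hess}, its absolute value is at most $C_S\tilde q_t$, where $\tilde q_t=\sum_{|i|<2\ell}q_{t+i}$ is summable. Without that ratio, integrating, summing over $\iota,\iota'$ and averaging over $\mathcal F_0$ would give exactly $p_{jk}(z,z')$. Therefore, for all $z,z'\in W$,
\begin{equation}\label{pair}
|\E\Lambda_j(z)\Lambda_k(z')-p_{jk}(z,z')|\le C_S\,\tilde q_t\,p_{jk}(z,z').
\end{equation}
Now $\Cov_\mu(\rho_j,\rho_k)=\int_W\Lambda_j\Lambda_k/\mu\,dz-\int_W\Lambda_j\,dz\int_W\Lambda_k\,dz$. Lemmas \ref{lem:dens}(c) and \ref{lem:two}(b) give
\begin{equation}\label{far}
|\E\Cov_\mu(\rho_j,\rho_k)|\le Ch^2\omega_{jk}+C_Sh^2\tilde q_t/(s_js_t).
\end{equation}

\emph{Step 4: the bounds on $\mathsf V$.} By \eqref{diag}, $\E\Var_\mu(\sum_{j\le T}\rho_j)\le C_{S,T}h^2$. Expand the variance of $\sum_{j>T}\rho_j$, and use \eqref{sums}, \eqref{diag}--\eqref{near} and \eqref{far}. The result is
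\[
\frac{\mathsf V(\rho)}{nh^2}\le\frac CS+\frac{C_{S,T}}n\Big\{1+\sum_{j\le N}\frac{\Phi(\kappa_j)}{s_j}\Big\}+C_S\Big\{T^{-1/4}+\sum_{t>T}\tilde q_t\Big\}.
\]
Since $\Phi$ is bounded, the choice $T=2\ell$ gives $\mathsf V(\rho)\le C_Snh^2$.

Let $d\ge1/2$ and $\varepsilon>0$. By Lemma \ref{lem:iso} and \eqref{coef}, $\kappa_j\le\varepsilon$ for all large $N$ and all $j$ beyond a fixed $j_0$. As $\Phi(\varepsilon)\to0$ when $\varepsilon\to0$, the middle term tends to zero for fixed $S$ and $T$. Let $N\to\infty$ and then $T\to\infty$ to obtain the bound $C/S$.

\emph{Step 5: the bound on $\mathsf B$.} Write $M-\bar\rho=\sum_j\chi_j$ with $\chi_j=\one\{x_j\in I\}-\bar\rho_j$. By Lemma \ref{lem:dens}(a) and \eqref{diag}, $\E\chi_j^2\le C_Sh/s_j$. So the pairs with $|k-j|<2\ell$ contribute at most $C_Snh$ to $\E(M-\bar\rho)^2$.

If $t\ge2\ell$, the move at either time leaves the other time unchanged. The substitution of Step 1 then gives
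\[
\E[\bar\rho_j\one\{x_k\in I\}]=\E[\bar\rho_k\one\{x_j\in I\}]=P_{jk}.
\]
By \eqref{pair}, $|\E\chi_j\chi_k|\le C_S\tilde q_tP_{jk}$, and these terms sum to at most $C_Snh^2$. Since $h\le2R$ and $nh\to\infty$, we conclude that $\mathsf B(\rho)\le C_Snh$.
\end{proof}

\end{document}
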